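# Phase Locking in Highest Latency First: Tight Latency and Jitter Gaps for Closed-Loop Networks with Fixed Actuation Times

Claude

*Autonomous unpublished manuscript*

*Abstract*--Sinha and Roy proposed *deadline-aware highest latency first* (HLF-D), with ties broken arbitrarily, for $M$ sensor-actuator loops sharing an unreliable slotted channel. We determine how far its long-run latency and jitter can be improved when actuation times are fixed, the load is below capacity, and deadlines are loose (at least eight times the longest loop time). If ties go to the larger age, loops whose actuation times differ by one slot lock together permanently. At every fixed load below capacity, HLF-D can then exceed the optimal average latency by a factor of order $M^2$, and the optimal RMS jitter by a factor of order $M^{3/2}$. No network or tie rule is worse. The improvement is achieved by a new policy that sometimes idles. It is within a constant factor of optimal for all fixed actuation times when the load is bounded away from capacity. Finally, when distinct actuation times grow long while $M$ and their differences stay fixed, random tie-breaking makes HLF-D asymptotically optimal. Two implementations of the same algorithm can therefore differ in latency by a factor of order $M^2$.

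## I. INTRODUCTION

In an industrial control loop, a sensor has something new to report only after its actuator has carried out the previous command. A scheduler that delays one sample therefore also delays the next arrival. This paper studies what that feedback does to the rule of serving the longest-waiting sample.

### A. Background and Motivation

Sinha and Roy [1] model such a plant as $M$ flow-lines sharing one channel. Their policy HLF-D serves a sample that is about to miss its deadline if there is one, and otherwise a sample of highest latency. They argue that it maximizes a utility of information. In their simulations it also has the lowest age, latency and jitter of the policies compared.

Two features of [1] motivate this work. Its proof assumes that all policies see the same number of new samples in each slot (Assumption I there). Its algorithm leaves ties unspecified. When the loops themselves generate the arrivals, a tie decides whether a fast loop may pass a slow one, and we show that this has as large an effect as any scheduling decision could.

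### B. Related Literature

HLF and HLF-D were introduced in [2], [3]. Serving the highest latency first is first-come-first-served (FCFS), which minimizes convex waiting costs when arrivals do not depend on the schedule [4], [5]. For memoryless sleep periods, related problems are studied as repairman allocation [6], [7] and as age of synchronization [8]. These works do not treat fixed sleep periods.

With continuous time and exponential service, the stationary FCFS queue depends on the sleep distributions only through their means [9], [10]. The locking found here is an effect of slotted time. Its closest relatives are the synchronization of routing timers, which Floyd and Jacobson cure by randomization [11], and the platoons that form behind a slow particle in exclusion processes [12].

Our new policy borrows two ideas. One is the product form of the preemptive last-come-first-served queue [9], [10]. The other is to let a slotted scheduler track an ideal continuous-time system [13], which Shah, Walton and Zhong did with a product-form network [14]. We add sub-slot phases that make both ideas work in a closed loop, and we prove the properties we need directly. We know of no earlier tight bound on the latency gap of HLF-D or FCFS with fixed actuation times.

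### C. Contribution

All results assume fixed setup times, a channel that is ON with probability $0<p<1$, load below $p$, and deadlines of at least eight times the longest loop time.

- *If ties go to the larger age and the longest loop time exceeds a constant, lines with consecutive setup times are all slowed to the pace of the slowest (Theorem-I).*
- *If the load is bounded away from $p$, a policy that may idle, and never drops a sample, is within a constant factor of optimal (Theorem-II).*
- *At every fixed load, the worst-case gap of HLF-D over networks and tie rules is $\Theta(M^2)$ in average latency and $\Theta(M^{3/2})$ in RMS jitter (Theorem-III).*
- *For long, distinct setup times with fixed $M$ and fixed differences, random tie-breaking is asymptotically optimal (Theorem-IV). So the same worst-case gaps also occur against work-conserving policies.*

### D. Organization

Sec. II gives the model and Sec. III the cost and its basic bounds. Sec. IV proves the four theorems. Sec. V discusses their consequences and Sec. VI concludes.

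### E. Notation

We fix a real $r\ge1$ and put $q=r+1$. The positive constants $C$ and $\kappa$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $p$, $r$ and the load margin $\delta$, unless stated otherwise.

## II. SYSTEM MODEL

We use the model of [1]. Line $i\in\{1,\dots,M\}$ has a fixed integer setup time $c_i\ge0$. We call $\mu_i=c_i+1$ its *loop time*. If the line is served in slot $s$, its next sample arrives in slot $s+\mu_i$. Its first sample arrives in an arbitrary slot of $\{1,\dots,\mu_i\}$.

A sample is *pending* from its arrival slot to its service slot, inclusive. Its *latency* $L$ is the time since it arrived, and its *wait* $W$ is its latency when served. The *age* of a line is the time since its last service, so a pending line has age $\mu_i+L$.

The channel is ON independently in each slot with probability $p\in(0,1)$. A policy schedules at most one sample per slot, and that sample is served if the channel is ON. Policies may randomize or idle, and may use the past, but they do not know the current or future channel states.

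A sample with no laxity left is *critical*. If it is dropped, its line hibernates and later regenerates the sample. The latency keeps running, as in (14) of [1], so we count the sample as pending throughout. Under the conflict avoidance mechanism of [1], a policy that schedules a critical sample whenever one exists never drops a sample.

Let $\Lambda=\sum_i1/\mu_i$ be the *load* and $\mu_{\max}=\max_i\mu_i$. We assume throughout:

**(A1)** $\Lambda<p$.

**(A2)** No sample is critical before its latency reaches $D=8\mu_{\max}$.

Deadlines are otherwise arbitrary and may be infinite. Reset times are arbitrary. By (A1), $M<p\mu_{\max}$, so

$$B:=\lceil 2M/p\rceil\le2\mu_{\max}\le D.$$

## III. MATHEMATICAL FORMULATIONS

The cost of a policy $\pi$ is

$$J_r(\pi)=\limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^T\ \sum_{i\text{ pending in }t}L_{t,i}^{\,r}.$$

In the long run, the average latency of [1] is $J_1/M$ and its RMS jitter is $\sqrt{J_2/M}$.

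A sample that waits $w$ slots costs $\phi(w)=\sum_{l=1}^wl^r$. Extend $\phi$ linearly between integers. It is convex, with $\phi(0)=0$ and $\phi(w)\ge w$. For integer $w$, $w^q/q\le\phi(w)\le w^q$. Let $G$ be the number of OFF slots before the first ON slot, and put

$$g=E\phi(G)=\sum_{l\ge1}l^r(1-p)^l .$$

Fix any policy. Take any sequence of horizons along which the following expected time averages converge, possibly to infinity:

- $y_i$, the service rate of line $i$;
- $b_i$, the fraction of slots in which line $i$ is pending but not served;
- $J_{r,i}$, the cost of line $i$.

Apart from boundary terms, each slot either is counted by $b_i$ or is one of the $\mu_i$ slots that begin with a service of line $i$. Also, a pending sample meets an OFF slot with probability $1-p$. Hence

$$\mu_iy_i+b_i=1,\qquad b_i\ge(1-p)y_i. \tag{1}$$

We have $\phi(w)\ge w$, every sample waits at least until the first ON slot, and $\phi$ is convex. These three facts give, respectively,

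$$J_{r,i}\ge b_i,\qquad J_{r,i}\ge gy_i,\qquad J_{r,i}\ge y_i\,\phi(b_i/y_i)\ \text{ if }y_i>0. \tag{2}$$

The first two bounds and (1) give $1\le(\mu_i/g+1)J_{r,i}$. So every policy satisfies

$$J_r(\pi)\ \ge\ \sum_i\frac{g}{\mu_i+g}\ \ge\ \frac{g}{1+g}\,\Lambda. \tag{3}$$

**Objective Function:** $J_r^*=\inf_\pi J_r(\pi)$. We seek the largest possible value of $J_r(\text{HLF-D})/J_r^*$.

## IV. THE OPTIMALITY GAP OF DEADLINE-AWARE HIGHEST LATENCY FIRST

**Definition:** *HLF-D schedules a critical sample if there is one, chosen by any rule. Otherwise it schedules a sample of highest latency. It uses **age ties** if, among samples of equal latency, it prefers the larger age. This is the same as preferring the longer loop time.*

***Lemma-I:*** *Let $x\ge B$ be an integer, and let HLF-D run in slots $t,\dots,t+x-1$ with any tie rule. Given the past, all samples pending in slot $t$ are served in these slots with probability at least $1-e^{-px/16}$.*

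***Proof:*** Consider a block of $B$ slots. A sample that arrives after the block's first slot is not critical within the block, because $B\le D$. It also has lower latency than every sample pending in that first slot. So the latter samples are served first, and $M$ ON slots clear them all.

By the Chernoff bound, a block has fewer than $M$ ON slots with probability at most $e^{-pB/8}$. The $x$ slots contain at least $x/(2B)$ disjoint blocks. ∎

We use two consequences. Under HLF-D, the $k$-th moment of a wait, given the past at the sample's arrival, is at most $C_kM^k$. Also, for $x\ge B$, the probability that some latency is at least $x$ in a given slot is at most $e^{-px/16}$.

### A. Locking

***Theorem-I:*** *Suppose a network contains $m$ lines with loop times $P+1,\dots,P+m$, and that $\mu_{\max}$ exceeds a constant $\mu_0(p)$. Under HLF-D with age ties, each of these lines is served at long-run rate at most $1/(P+m)$, and*

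$$J_r(\text{HLF-D})\ \ge\ \frac1{P+m}\sum_{k=0}^{m-1}\phi(k). \tag{4}$$

***Proof:*** Label these lines so that $\mu_i=P+i$. Let $s<s'$ be consecutive service slots of a line $i<m$, and suppose line $i+1$ is not served between them.

Line $i+1$ was last served in some slot $s_0\le s-1$. If it has not yet been served, the initial condition allows us to take $s_0\le0$. Its current sample arrived in slot

$$s_0+\mu_i+1\le s+\mu_i.$$

This is no later than the arrival of the sample of line $i$. So in slot $s'$, line $i+1$ has at least the latency of line $i$, and it wins a tie. Line $i$ can have been scheduled only because it was critical.

By Lemma-I, a given slot has a critical sample with probability at most $\gamma=e^{-p\mu_{\max}/2}$. Therefore $y_i\le y_{i+1}+\gamma$. By (1), $y_m\le1/(P+m+1-p)$.

Choose $\mu_0$ so that $\gamma\le(1-p)/(2\mu_{\max}^3)$ whenever $\mu_{\max}>\mu_0$. Then

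$$y_i\le\frac1{P+m+1-p}+\frac{1-p}{2(P+m)^2}\le\frac1{P+m}.$$

Lemma-I gives $y_i>0$. By (1), the mean wait $v_i=b_i/y_i=1/y_i-\mu_i$ is at least $m-i$. The function $\phi(v)/(\mu_i+v)$ is nondecreasing in $v$. The last bound in (2) therefore gives $J_{r,i}\ge\phi(m-i)/(P+m)$. Summing over $i$ proves (4). ∎

Without deadlines, the counting step holds on every channel realization: line $i$ can never pass line $i+1$. Neither channel noise nor the initial condition releases the lock.

### B. A policy that does not lock

We first ignore deadlines. Each sample needs some number of scheduled slots, up to and including its first ON slot. These numbers are independent and distributed as $1+G$. We may regard them as drawn in advance and hidden from the scheduler, and we call them the *works* of the samples.

**Definition (virtual system):** *Time is continuous, and slot $t$ is the interval $[t,t+1)$. The **ticks** of line $i$ are the times $t+i/(M+1)$ with $t$ an integer. The $k$-th job of line $i$ has the same work as its $k$-th sample.*

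*A unit-speed server keeps its jobs on a stack and works on the top one. An arriving job goes on top. If a job of line $i$ leaves at time $d$, the next job of that line arrives at time $d+\mu_i$.*

*The system starts empty at an integer time. The first job of line $i$ arrives at the $u_i$-th tick of that line, where the $u_i$ are independent and uniform on $\{1,\dots,\mu_i\}$.*

Write $V=d-a$ for the stay of a job that arrives at time $a$ and leaves at time $d$. This equals the job's own work plus the work of all jobs arriving in $(a,d)$. In particular, $V$ is an integer.

***Lemma-II:*** *Let $\Lambda\le(1-\delta)p$. For every tick of line $i$ and every integer $x\ge0$, the probability that a job arrives at that tick and has $V>x$ is at most $Ce^{-\kappa x}/\mu_i$.*

***Proof:*** *Step 1: a Markov chain.* When a job is on top, the time since its arrival equals the service it has received plus an integer. So a job that arrived at a tick completes a unit of work exactly at those later ticks of its line at which it is on top. By induction, all arrivals and departures of a line occur at its own ticks. Different lines never share a tick.

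Describe the state by the stack $\sigma$ and, for each line $j\notin\sigma$, the number $u_j\in\{1,\dots,\mu_j\}$ of its ticks until its next arrival. Since works are geometric, a tick of line $i$ acts as follows.

- If $i\notin\sigma$, then $u_i$ decreases by one, unless $u_i=1$, in which case $i$ is pushed onto the stack.
- If $i$ is on top, then with probability $p$ it is popped and $u_i$ is set to $\mu_i$.
- If $i$ is lower in the stack, nothing changes.

*Step 2: an invariant measure.* Give each state the weight

$$\nu=p^{-|\sigma|}\Big/\prod_{j=1}^M\mu_j .$$

A tick of line $i$ leaves unchanged every state in which $i$ is below the top. The other states split into classes, obtained by fixing the rest of the stack and the other counters.

Within a class, line $i$ moves around the cycle $\mu_i\to\dots\to1\to\text{top}\to\mu_i$, and it leaves the top with probability $p$. This motion preserves the weights $(1,\dots,1,1/p)$. So every tick preserves $\nu$.

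The initial law is $\nu$ restricted to the empty stack. The law of the state is therefore at most $\nu$ at all times.

*Step 3: the tail.* Fix a stack $\sigma$ that does not contain $i$. The states with this stack and with $u_i=1$ have total weight

$$\frac1{\mu_i}\prod_{j\in\sigma}\frac1{p\mu_j}.$$

Summed over $\sigma$, this is at most $\mu_i^{-1}\sum_{n\ge0}(\Lambda/p)^n\le1/(\delta\mu_i)$. Under $\nu$, the remaining counters are independent and uniform. It suffices to bound $\Pr(V>x)$ for such counters.

Suppose $V>x$. Then the work of the job, together with all work arriving in the next $x$ time units, exceeds $x$. Lines in $\sigma$ bring no new work during the stay. Any other line $j\ne i$ brings at most

$$A_j=\#\{k\ge0:\ u_j+k\mu_j\le x\}$$

jobs. The variable $A_j$ has mean $x/\mu_j$ and takes at most two values, which are consecutive.

For small $\theta>0$, let $z=Ee^{\theta(1+G)}$. For an integer $k\ge0$ and $f\in[0,1]$, we have $z^k(1+f(z-1))\le e^{(z-1)(k+f)}$. Hence $Ez^{A_j}\le e^{(z-1)x/\mu_j}$, and Markov's inequality gives

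$$\Pr(V>x)\le z\exp\{x[(z-1)\Lambda-\theta]\}.$$

Since $z-1=\theta/p+O(\theta^2)$, the bracket is at most $-\delta\theta/2$ for a small $\theta$ depending only on $p$ and $\delta$. ∎

**Definition (stack policy):** *Start the virtual system at a time when every line is pending. A sample whose job arrives at virtual time $a$ is **eligible** from slot $\lfloor a\rfloor$ until it is served. In each slot, schedule the eligible sample whose job arrived last. Idle if no sample is eligible.*

***Lemma-III:*** *In the absence of deadlines, the stack policy is feasible and uses only the past. A sample whose job leaves at time $d$ is served by slot $\lfloor d\rfloor-1$. If $V_k$ is the stay of a line's $k$-th job, then for $k\ge2$ its $k$-th sample waits less than $V_{k-1}+V_k$.*

***Proof:*** First construct the schedule from the hidden works, without asking whether eligible samples have actually arrived.

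Suppose a sample is still unserved after slot $\lfloor d\rfloor-1$. There are $V$ slots from $\lfloor a\rfloor$ to $\lfloor d\rfloor-1$. Each of them went to this sample or to one whose job arrived in $(a,d)$. These samples have total work $V$, so all of them are complete. This is a contradiction.

The line's next sample therefore arrives by slot $\lfloor d\rfloor-1+\mu_i$. It becomes eligible in slot $\lfloor d\rfloor+\mu_i$. So every eligible sample has indeed arrived.

A job whose sample is unserved at the start of slot $t$ does not leave before time $t+1$. The works of all other jobs have been observed. The scheduler can thus compute the virtual system up to time $t+1$ by treating every unobserved work as infinite. This determines its choice in slot $t$.

Finally, let job $k-1$ arrive at time $a$. Sample $k$ arrives no earlier than slot $\lfloor a\rfloor+\mu_i$. It is served by slot $\lfloor a\rfloor+V_{k-1}+\mu_i+V_k-1$. ∎

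***Theorem-II:*** *Every network with $\Lambda\le(1-\delta)p$ has a policy that never drops a sample and has $J_r\le C\Lambda$. By (3), $J_r^*=\Theta(\Lambda)$, whatever the number of lines and their loop times.*

***Proof:*** We add restarts to the stack policy so that it respects deadlines. Put $U=2\mu_{\max}$ and $H=\lceil U^{2q+3}\rceil$. Each *epoch* has three phases:

1. $U$ slots of HLF-D;
2. $U$ idle slots, after which every line is pending;
3. $H$ slots of a freshly started stack policy.

If some latency is at least $4U$ at any time after phase 1, the epoch *fails*, and HLF-D is used for the rest of it.

HLF-D is thus in force whenever some latency is at least $4U=D$, so no sample is dropped. By Lemma-I, every wait has $2q$-th moment $O(U^{2q})$, given the past at the sample's arrival.

Couple phase 3 with an uninterrupted run of the stack policy. Suppose that all latencies are below $U$ when phase 1 ends, and that all jobs arriving in the first $H$ slots of the run have $V\le U$. By Lemma-III, each line's first sample in the run then waits less than $4U$. Its later samples have latency below $2U$ during phase 3. So the epoch does not fail. By Lemmas I and II, the failure probability $f$ satisfies

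$$f\le e^{-pU/16}+CHe^{-\kappa U}.$$

Call a sample *ordinary* if the stack policy serves it and it is not its line's first sample in that run. By Lemmas II and III, the ordinary samples of an epoch have expected cost $O(\Lambda H)$.

Any epoch has $O(H)$ arrivals. If it does not fail, only $O(U)$ of them are not ordinary. By Cauchy–Schwarz, the samples that are not ordinary have expected cost at most

$$C\,(U+Hf)^{1/2}\,(HU^{2q})^{1/2}=O(H/U).$$

Dividing by the epoch length and using $\Lambda\ge1/U$ completes the proof. ∎

### C. The size of the gap

Call the network with $\mu_i=P+i$ for $i=1,\dots,M$ the *ladder*.

***Theorem-III:***

*(a) For every network and tie rule, $J_r(\text{HLF-D})\le CM^{r+1}J_r^*$.*

*(b) Consider a ladder with $M\ge2$, $P+M>\mu_0(p)$ and $\Lambda\le(1-\delta)p$. With age ties, $J_r(\text{HLF-D})\ge\kappa M^{r+1}J_r^*$.*

*For any $\lambda\in(0,p)$, the choice $P=\lceil M/(e^\lambda-1)\rceil$ gives $\Lambda\le\lambda$, and $\Lambda\to\lambda$ as $M\to\infty$. So the order $M^{r+1}$ is attained at every fixed load.*

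***Proof:*** (a) Samples arrive at rate at most $\Lambda$. By Lemma-I, each has expected cost $O(M^q)$. Now apply (3).

(b) The load of the ladder satisfies

$$\ln\frac{P+M+1}{P+1}\le\Lambda\le\frac M{P+1}.$$

Since $\Lambda<1$, we get $P+M<e(P+1)$, and hence $\Lambda\le eM/(P+M)$. Theorem-I gives

$$J_r(\text{HLF-D})\ge\frac1{q(P+M)}\sum_{k<M}k^q\ge\kappa M^q\Lambda .$$

Theorem-II gives $J_r^*\le C\Lambda$.

The last claim follows from the lower bound on $\Lambda$ above and from $\Lambda\le\ln\frac{P+M}{P}$. ∎

Part (b) also applies to any fixed priority order for ties, such as lowest index first. One simply gives longer loop times to the lines of higher priority.

### D. Random ties

Call a tie rule *$\alpha$-fair* if, given the past, it picks the tied sample with the shortest loop time with probability at least $\alpha>0$. Uniformly random tie-breaking is $1/M$-fair.

***Theorem-IV:*** *Fix $M$, $\alpha$ and integers $0\le d_1<\dots<d_M$, and let $\mu_i=P+d_i$. Under HLF-D with $\alpha$-fair ties, as $P\to\infty$,*

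$$P\,J_r(\text{HLF-D})\to Mg\qquad\text{and}\qquad J_r(\text{HLF-D})/J_r^*\to1.$$

***Proof:*** In this proof, constants may also depend on $M$, $\alpha$ and the $d_i$. By (3), it suffices to show that $J_r\le(Mg+o(1))/P$.

Put $n=\lfloor\sqrt P\rfloor$ and $\ell=\lceil\ln^2P\rceil$. Cut time into *frames* of $nP$ slots. All estimates below are uniform over frames.

At most $n$ samples of line $i$ arrive in a frame. Number them $k=1,2,\dots$. Let $G_{i,k}$ count the OFF slots in which sample $(i,k)$ is scheduled. For each line, these counts are independent copies of $G$.

Call a sample *blocked* if another sample is scheduled while it is pending, or if it is still pending after the frame ends. Let $K_i$ count the blocked samples of line $i$ that arrive in the frame. An unblocked sample waits exactly $G_{i,k}$ slots. By Lemma-I and Cauchy–Schwarz, the samples arriving in the frame have expected cost at most

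$$Mng+O\Big(\big(n\,E\textstyle\sum_iK_i\big)^{1/2}\Big).$$

It remains to prove $E\sum_iK_i=o(n)$.

By Lemma-I, the frame contains a critical sample with probability $o(1)$. From the first such slot, or from the end of the frame if there is none, ignore deadlines and give ties to the shortest loop time. This changes $E\sum_iK_i$ by $o(n)$, and Lemma-I still applies. We may therefore assume that a sample of highest latency is always scheduled from the start of the frame onward.

*Step 1: slow lines rarely hold up fast ones.* Call a slot *inverted* if some line $j$ is scheduled while a line $i<j$ is pending. Let $I$ count the inverted slots of the frame. We show that $EI=O(1)$.

Fix $i<j$. After a service of $j$, the next sample of $j$ arrives strictly later than the earliest unserved sample of $i$. So $j$ is never served twice without a service of $i$ in between.

Say that a *pass* starts at a service of $i$ if $i$ is served again before $j$. If the two lines are served $n_i$ and $n_j$ times in the frame, at most $n_i-n_j+1$ passes start in it.

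We have $n_i\le n$. Also, $nP$ is at most $(n_j+1)\mu_j$ plus the time that line $j$ waits in the frame. That waiting time has mean $O(n)$, so $En_j\ge n-O(1)$. Over all pairs of lines, the expected number of passes is therefore $O(1)$.

A *descent* is a pair of consecutive slots of the frame that serve a line $j$ and then a line $i<j$. After a descent, the next sample of $i$ arrives no later than the next sample of $j$.

- If it arrives earlier, a pass starts at the second slot of the descent.
- If the two arrive together, consider all samples that arrive in that slot. Once they have the highest latency, they are served in increasing order of loop time with probability at least $(\alpha p)^M$. In that case a pass again starts at the second slot.

Different descents give different passes. So the expected number of descents is $O(1)$.

Now let slot $t$ be inverted. With probability $p^M$, slots $t,\dots,t+M-1$ are all ON. The samples pending in slot $t$ are then served consecutively, and their order contains a descent, unless $t$ is within $M$ slots of the frame's end. Each descent accounts for at most $M$ inverted slots. Hence $EI=O(1)$.

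*Step 2: fast lines rarely hold up slow ones.* By Lemma-I and Kolmogorov's inequality, both of the following hold with probability $1-o(1)$:

- all latencies are below $\ell$ during the frame and the following $\ell$ slots;
- $\big|\sum_{k'\le k}(G_{i,k'}-EG)\big|\le n^{2/3}$ for all $i$ and all $k\le n$.

Assume that they hold. Let $a_{i,k}$ be the arrival time of sample $(i,k)$, measured from the start of the frame. Then

$$a_{i,k+1}-a_{i,k}=\mu_i+G_{i,k}+X_{i,k},$$

where $0\le X_{i,k}\le\ell$, and $X_{i,k}=0$ for unblocked samples. Moreover,

$$(k-1)P\le a_{i,k}\le k(P+d_M+\ell).$$

So for large $P$, samples $(j,k)$ and $(i,k+h)$ can be pending together only if $h\in\{-1,0,1\}$ and their arrival times differ by less than $\ell$.

Fix $i<j$ and $h$, and suppose this happens for two indices $k_1<k_2$. Subtracting arrival times and using $\mu_j-\mu_i\ge1$ gives

$$2\ell\ge(k_2-k_1)-4n^{2/3}-\ell K_i .$$

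It therefore happens for at most $1+2\ell+4n^{2/3}+\ell K_i$ indices $k$.

Apart from its first and last samples in the frame, line $j$ can be blocked only in this way or in an inverted slot. Thus

$$K_j\le I+2+3\sum_{i<j}\big(1+2\ell+4n^{2/3}+\ell K_i\big).$$

Induction on $j$ gives $K_j=O\big(\ell^M(I+n^{2/3})\big)$. On the exceptional event we use $K_j\le n$. Together with Step 1, this proves $E\sum_jK_j=o(n)$. ∎

## V. RESULTS AND DISCUSSION

Theorems I and IV compare two work-conserving implementations of HLF-D on the same ladder. As $P\to\infty$,

$$\liminf\frac{J_r(\text{age ties})}{J_r(\text{random ties})}\ \ge\ \frac1{Mg}\sum_{k<M}\phi(k).$$

For $r=1$ and $r=2$, we have $g=(1-p)/p^2$ and $g=(1-p)(2-p)/p^3$, respectively. Table-I lists the resulting bounds. Its last column evaluates them at the values of $M$ and $p$ used in [1].

TABLE-I: Factors by which HLF-D can be improved

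| Metric | Worst case at any fixed load | Age ties over random ties, ladder, $P\to\infty$ | $M=16$, $p=0.8$, $P\to\infty$ |
|---|---|---|---|
| Average latency | $\Theta(M^2)$ | $\ge\dfrac{p^2(M^2-1)}{6(1-p)}$ | $\ge136$ |
| RMS jitter | $\Theta(M^{3/2})$ | $\ge\sqrt{\dfrac{p^3M(M^2-1)}{12(1-p)(2-p)}}$ | $>26$ |

Locking also raises the age of information. Take the ladder with $P=\lceil M/(e^\lambda-1)\rceil$ and $0<\lambda<p$. By Jensen's inequality, a line served at rate $y$ has average age at least $1/(2y)$. By Theorem-I, the total average age under age ties is therefore at least $M(P+M)/2$ for large $M$.

Under any policy, a line passes through the ages $1,\dots,\mu_i$ once per sample. Its remaining ages are $\mu_i+L\le(\mu_i+1)L$ with $L\ge1$. So the total average age is at most

$$\sum_i\frac{\mu_i+1}2+(\mu_{\max}+1)J_1 .$$

For the policy of Theorem-II, this is $M(P+M/2)/2+O(M)$, with a constant depending on $p$ and $\lambda$. As $M\to\infty$, the age under HLF-D with age ties thus exceeds the optimum by a factor of at least $2e^\lambda/(e^\lambda+1)-o(1)$. For $p=0.8$, this bound approaches about $1.38$ as $\lambda\to p$. We do not claim that this constant is tight.

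These results concern latency, jitter and age in the closed loop. They do not address the utility theorem of [1], which is argued under Assumption I. That utility credits a sample in every slot of its wait, so it measures something different. Our results also do not cover the short deadlines simulated in [1], random setup times, or a perfectly reliable channel.

## VI. CONCLUSION

With fixed actuation times and loose deadlines, HLF-D can lose a factor of order $M^2$ in latency and $M^{3/2}$ in jitter at every load below capacity, and it can lose no more. In our examples the loss comes from a tie rule that stops fast loops from passing slow ones. A stack policy that sometimes idles reduces the loss to a constant whenever the load is bounded away from capacity. For long, distinct actuation times, random tie-breaking removes it asymptotically. It remains open whether random tie-breaking, or any work-conserving policy, stays within a constant factor of optimal at a fixed positive load as $M$ grows.
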